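\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\def\FF{\mathbb{F}}
\def\EE{\mathbb{E}}
\def\ba{\mathbf{a}}
\def\bb{\mathbf{b}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bw{\mathbf{w}}
\def\bx{\mathbf{x}}
\def\bz{\mathbf{z}}
\def\bY{\mathbf{Y}}
\def\sx{\mathsf{x}}
\def\sy{\mathsf{y}}
\def\sg{\mathsf{g}}
\def\sh{\mathsf{h}}
\def\se{\mathsf{e}}
\def\sr{\mathsf{r}}
\def\su{\mathsf{u}}
\def\so{\mathsf{o}}
\def\SMS{{\rm SMS}}
\def\MS{{\rm MS}}
\def\df{\mathop{\rm def}\nolimits}
\def\bit{\mathop{\rm bit}\nolimits}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Multiple Access Channel Whose Secure Modulo Sum Capacity Is Not a Computable Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
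The secure modulo sum capacity is the largest rate at which $c$ players can deliver the modulo sum of their messages over a multiple access channel (MAC) while the receiver learns nothing else.
For every $c\ge 2$, we construct one memoryless MAC, with finite but very large alphabets and rational transition probabilities, for which this capacity is a noncomputable real number.
The same holds for its modulo sum capacity without secrecy.
Hence, neither capacity is the value of a finite-letter expression with finite auxiliary alphabets, even one designed for this channel alone.
The proof determines both capacities exactly for a family of channels.
It relies on the entropic polynomial Freiman--Ruzsa theorem and on the undecidability of subgroup tests.
\end{abstract}

\section{Introduction}
The modulo sum is one of the basic functions in secure multiparty computation.
When the players share a multiple access channel (MAC), the channel itself can add their signals and hide the individual summands, so that no secret key is needed.
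In this setting, each of $c$ players holds an independent uniform message $M_i\in\FF_q^k$.
Receiver has to decode $M_1+\cdots+M_c$ and should learn nothing more.
Hayashi \cite{Hayashi} defined the secure modulo sum capacity $C_{\SMS}(W)$ of a MAC $W$ as the optimal rate of this task.
He showed that it equals the capacity of a single access channel when $W$ is symmetric, and he gave a single-letter lower bound for more general channels.
This raises the problem of finding a formula for $C_{\SMS}(W)$ in general.

Without secrecy, the task is computation over a MAC \cite{NG,PP}, whose coding methods go back to \cite{KM}.
With secrecy and $c=2$, it is the uplink of a two-way channel with an untrusted relay \cite{HY,VKT,HWV}.
These papers obtain achievable rates from linear codes or lattices.
Since the ordinary capacity region of a MAC has a single-letter description \cite{Ahlswede,Liao}, one may hope that such rates, with enough auxiliary variables, eventually meet a converse bound.

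Obstacles from computability are known for other communication problems.
No algorithm approximates the capacity of all channels with finite memory \cite{EP,BSP}, and network coding is undecidable \cite{Li,KY}.
Recent preprints establish uncomputability for the quantum capacity \cite{Qcap} and for Gaussian networks \cite{Gnet}.
For ordinary MACs, nonlocal games yield NP-hardness \cite{LALS}.
A Gaussian channel with a computable noise spectrum can have a noncomputable capacity \cite{BGSP}, but a spectrum has infinitely many parameters.

In this paper, we show that $C_{\SMS}(W)$ is a noncomputable number for \emph{one fixed} memoryless MAC $W$ with finite alphabets and rational transition probabilities.
Two players suffice, and the capacity of $W$ without secrecy is noncomputable as well.
This is stronger than the absence of an algorithm that works for all channels.
That would still allow each channel to have its own formula, with auxiliary alphabets whose sizes cannot be predicted.
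For our channel there is no such formula, and any algorithmically generated list of upper bounds stays a fixed distance above the capacity.
We know of no earlier classical memoryless channel with finite alphabets and rational transition probabilities whose vanishing-error capacity is noncomputable.
Our channel is artificial, and we make no claim about the Gaussian MAC.

The proof has two parts.
First, we determine the capacities of a family of MACs exactly, in terms of a weighted count of cycles in finite graphs.
The converse uses the theorem of Gowers, Green, Manners, and Tao \cite{GGMT}.
Second, we find one member of the family whose optimal count encodes the halting problem.
Here we start from the undecidability theorem of Bowen, Chapman, Lubotzky, and Vidick \cite{BCLV,BCV}, which builds on \cite{JNVWY}.
That theorem uses a different test for each Turing machine, and we merge all of these tests into one finite set of rules.
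The idea of running infinitely many computations at geometrically decreasing densities is borrowed from tiling theory \cite{Robinson,HM}.
In both parts, the main difficulty is to bound the gain from breaking a rule \emph{linearly} by its cost, since a fixed additive error would hide all but finitely many digits.

Section II collects notations and the two external theorems.
Section III defines the capacities and the channel, and states the results.
Sections IV and V give the two parts of the proof.
The appendices prove a lemma used in the converse.

\section{Notations}
Logarithms are natural, and $[n]:=\{1,\ldots,n\}$.
Bold letters denote sequences of $n$ symbols.
For a random variable $X$ in a specified finite set ${\cal X}$, its deficiency is $\df(X):=\log|{\cal X}|-H(X)$.
Conditional deficiency is defined by averaging.
For $X=(X_1,\ldots,X_m)$ and $T\subset[m]$, the chain rule gives $H(X_T)\ge\sum_{i\in T}H(X_i|X_1,\ldots,X_{i-1})$.
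When $T$ is random and independent of $X$, we obtain two forms of Shearer's inequality:
\begin{align}
H(X_T|T)&\ge\theta H(X) &&\text{if } \Pr\{i\in T\}\ge\theta\text{ for all }i,\label{Sh1}\\
\df(X_T|T)&\le\theta \df(X) &&\text{if } \Pr\{i\in T\}\le\theta\text{ for all }i.\label{Sh2}
\end{align}

For independent variables $X,X'$ in $\FF_p^N$, put $d[X;X']:=H(X-X')-\frac12H(X)-\frac12H(X')$.
The uniform variable on a subspace ${\cal U}$ is written $U_{\cal U}$.

\begin{proposition}[{\cite[Theorem 1.3]{GGMT}}]\label{PFR}
For each prime $p$ there is a constant $K_p$ with the following property.
For every $N$ and all independent $X,X'$ in $\FF_p^N$, some subspace ${\cal U}$ satisfies $d[X;U_{\cal U}]\le K_p\,d[X;X']$.
\end{proposition}

A real number is \emph{computable} when an algorithm approximates it to any requested precision.

A \emph{test} consists of a finite set ${\cal K}$ of words in $\sigma_1^{\pm1},\ldots,\sigma_m^{\pm1}$ and a family ${\cal F}$ of subsets of ${\cal K}$.
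When $\sigma_1,\ldots,\sigma_m$ act as permutations of a finite set, a point $x$ \emph{passes} if $\{w\in{\cal K}: wx=x\}\in{\cal F}$.

\begin{proposition}[{\cite[Theorems 7.3 and 7.4]{BCLV}, \cite[Theorem 2.31]{BCV}}]\label{AL}
From a Turing machine ${\sf M}$, one can compute a test and a rational $\nu>0$ with the following properties.
If ${\sf M}$ halts, there is an action on a nonempty finite set in which all points pass.
Otherwise, in every finite action, at least a fraction $\nu$ of the points do not pass.
\end{proposition}

In \cite{BCLV}, a test is a random choice among finitely many such conditions.
We have replaced it by the conjunction of those with positive probability, which preserves both properties.

\section{Secure Modulo Sum Capacity}
\subsection{Main theorem}
Let $W$ be a memoryless MAC with $c\ge2$ inputs.
Player $i$ encodes an independent uniform message $M_i\in\FF_q^{k_n}$ into $n$ input symbols, using private randomness.
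Receiver estimates $S:=M_1+\cdots+M_c$ from the output $\bY$.
Following \cite{Hayashi}, we require that the error probability tend to zero and that
\begin{align}
I(\bY;(M_i)_{i\in{\cal J}})\to0\quad\text{for every nonempty }{\cal J}\subsetneq[c].\label{sec}
\end{align}
The capacity $C_{\SMS}(W)$ is the supremum of $\limsup_n\frac{k_n}{n}\log q$ over all such sequences of codes and all prime powers $q$.
Dropping \eqref{sec} defines the modulo sum capacity $C_{\MS}(W)$.

\begin{theorem}\label{T1}
For every $c\ge2$, there is a MAC $W$ with $c$ inputs, finite alphabets, and rational transition probabilities such that neither $C_{\SMS}(W)$ nor $C_{\MS}(W)$ is computable.
More precisely, each of them has the form
\begin{align}
r_1\log p+(r_2+r_3\alpha)\log2,\qquad \alpha:=\sum_{k\in{\cal H}}2^{-k},\label{form}
\end{align}
where $p$ is a prime, $r_1,r_2,r_3$ are rational, $r_3>0$, and ${\cal H}$ is a recursively enumerable set of positive integers to which the halting problem reduces.
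\end{theorem}

By a \emph{finite-letter expression}, we mean the maximum of a number $R$, in a bounded closed interval with rational endpoints, over the joint distributions of finitely many variables on fixed finite alphabets, subject to finitely many non-strict inequalities.
Each inequality is polynomial, with rational coefficients, in $R$, the probabilities, and the joint entropies.
This covers maxima of minima of mutual information terms, with Markov conditions and any fixed number of uses of $W$.

\begin{corollary}\label{C1}
Let $C$ be either capacity of the channel in Theorem \ref{T1}.
\begin{enumerate}
\item If an algorithm lists rational numbers that are all at least $C$, their infimum is strictly larger than $C$.
\item No finite-letter expression has the value $C$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
By enumerating ${\cal H}$, we can approximate $C$ from below.
A list of upper bounds with infimum $C$ would then make $C$ computable, which proves the first claim.
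For the second, take a rational $r$ above the value of a given expression.
On the compact set where $R\ge r$, the largest violation of a constraint is a computable continuous function with a positive minimum.
A sufficiently fine grid certifies this.
Hence all such $r$ can be listed, and the first claim applies.
\end{IEEEproof}

The first claim applies, for example, to the rational upper bounds provable in any sound, effectively axiomatized theory.

\subsection{A family of channels}
A \emph{pointer system} $\Pi$ consists of a finite set ${\cal S}$ of names, divided into classes, and a nonempty finite list of patterns.
A pattern is a sequence $\pi=(s_1,\ldots,s_\ell)$ in ${\cal S}\cup\{0\}$ with $\ell\ge2$.
Repeated entries of the list count as different patterns.
A \emph{slot} is a pair $e=(\pi,t)$ with $1\le t\le\ell$.
We put $s(e):=s_t$ and $e^+:=(\pi,t+1)$, where $t$ is read cyclically.
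Let ${\cal E}$ be the set of slots, and let $d:=|{\cal E}|$.

An \emph{assignment} $f$ on $[n]$ is a family of partial maps $f_s$ from $[n]$ to $[n]$, $s\in{\cal S}$, such that the names of the maps defined at any one point lie in a single class.
The map $f_0$ is the identity.
The graph $G_f$ has the nodes $[n]\times{\cal E}$, with an arc from $(j,e)$ to $(f_{s(e)}(j),e^+)$ whenever this is defined.
Every node has at most one outgoing arc, so the directed cycles are disjoint.
Each has length at least two.
For $0<\epsilon<1$, we define
\begin{align}
\Gamma_\epsilon(f):=\sum_{\text{cycles }\gamma\text{ of }G_f}\epsilon^{|\gamma|},\qquad
\Gamma_\epsilon(\Pi):=\sup_{n}\max_{f\text{ on }[n]}\frac{\Gamma_\epsilon(f)}{n}.
\end{align}

Put $Q:=2^d\ge4$.
We choose a prime $p\ge(Q+1)^2$ and a set $\Sigma^+=\Sigma\cup\{\bot\}\subset\FF_p$ of $Q+1$ elements with the following properties.
\begin{description}
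\item[(S1)] If $x_1+x_2=x_3+x_4$ with all $x_i\in\Sigma^+$, then $\{x_1,x_2\}=\{x_3,x_4\}$.
\item[(S2)] A nonconstant affine map of $\FF_p$ that sends three distinct elements of $\Sigma^+$ into $\Sigma^+$ is the identity.
\end{description}
Such a choice exists because it suffices to avoid the zeros of finitely many nonzero polynomials in the $Q+1$ elements.
For (S2), these are $(x_1-x_2)(y_1-y_3)-(y_1-y_2)(x_1-x_3)$, where $(x_i)$ and $(y_i)$ are different ordered triples of distinct indeterminates.
They are nonzero by unique factorization.
We take integers at which none of the polynomials vanishes, and then a large $p$.
We also fix a bijection $x\mapsto(\bit_e(x))_{e\in{\cal E}}$ from $\Sigma$ to $\{0,1\}^{\cal E}$, and put $\bit_e(\bot):=0$.

Given $\epsilon$ and an integer $L$, we define the channel $W=W(\Pi,\epsilon,L)$.
Player $i$ sends
\begin{align}
(a_i,a_i',u_i,u_i')\in\FF_p\times\FF_p^{\cal S}\times(\FF_p^{\cal S})^L\times\FF_p^{\cal E},
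\end{align}
and $(v,v',u,u')$ denotes the sum of the $c$ inputs.
Only Player 1 is restricted.
Its pair $(a,a'):=(a_1,a_1')$ must lie in $\Sigma\times(\Sigma^+)^{\cal S}$, and the names $s$ with $a'(s)\ne\bot$ must lie in one class.
Player 1 also has an extra input $z\in\FF_p$.
With $a'(0):=a$, define
\begin{align}
\lambda_e:=\bit_e(a)\oplus\bit_{e^+}\big(a'(s(e))\big)\in\{0,1\}\subset\FF_p,
\end{align}
where $\oplus$ is addition modulo two.
The channel independently draws uniform bits $\xi=(\xi_1,\ldots,\xi_L)$, a uniform $N_0\in\Sigma$, and a set $T\subset{\cal E}$ that contains each slot independently with probability $\epsilon$.
Its output consists of $\xi$, $T$, and
\begin{align}
Y_0=z+N_0,\quad Y_1=v,\quad Y_2=\big(u(l)+\xi_lv'\big)_{l\in[L]},\quad Y_3=\big(u'(e)+1\{e\in T\}\lambda_e\big)_{e\in{\cal E}}.
\end{align}
Without $Y_0$, the bits $\lambda_e$, and the restriction on Player 1, this channel would be symmetric in the sense of \cite{Hayashi}.

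The output $Y_2$ is disturbed unless Receiver can infer $\bv'$ from $\bv$.
We will see that this forces the nonconstant entries of $\ba'$ to be copies of entries of $\ba$, sent at the same or other times.
The copying is an assignment on the set of times, and its cycles reduce the entropy of the disturbance in $Y_3$.

\begin{theorem}\label{T2}
For $\Pi$, $p$, and $\Sigma^+$ as above, there is a constant $K\ge1$ such that, for all $c\ge2$, $0<\epsilon\le1/(8K)$, and $L\ge32K$,
\begin{align}
C_{\SMS}(W)=R_0+\log Q-2\Theta,\qquad C_{\MS}(W)=R_0+\log p-\Theta,
\end{align}
where $R_0:=(L|{\cal S}|+d)\log p$ and $\Theta:=(d\epsilon-\Gamma_\epsilon(\Pi))\log2$.
\end{theorem}

\begin{theorem}\label{T3}
There are a pointer system $\Pi$, positive integers $r,D$, and a set ${\cal H}$ as in Theorem \ref{T1} such that, for all sufficiently small $\epsilon>0$,
\begin{align}
\Gamma_\epsilon(\Pi)=r\epsilon^5+\frac{\alpha}{D}\epsilon^6 .
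\end{align}
\end{theorem}

To obtain Theorem \ref{T1}, we apply Theorem \ref{T2} to this $\Pi$ with a small rational $\epsilon$, which gives \eqref{form}.
Since ${\cal H}$ is undecidable, $\alpha$ is irrational.
Thus approximations of $\alpha$ determine its binary digits, and these decide ${\cal H}$.
Therefore neither capacity is computable.

\section{Proof of Theorem \ref{T2}}
For $n$ uses of the channel, we regard $T$ as a subset of $[n]\times{\cal E}$ and write $\lambda_T:=(\lambda_{j,e})_{(j,e)\in T}$.

\noindent{\bf Step (1):}\quad
We first compute the entropy of the disturbance.
Suppose that $\ba'$ \emph{follows} an assignment $f$.
This means that the entry $\ba'(j,s)$ at time $j$ equals $\ba(f_s(j))$ when $f_s(j)$ is defined, and is a constant otherwise.
Attach the bit $\bit_e(\ba(j))$ to the node $(j,e)$.
Then $\lambda_{j,e}$ is the binary sum of the bits at $(j,e)$ and at its successor, where a missing successor contributes a constant.

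These affine forms sum to zero along every cycle.
On the other hand, let $F$ be a set of nodes that omits at least one node of each cycle.
Ordering $F$ so that successors come later shows that the linear parts of the forms $\lambda_F$ are independent.
Therefore
\begin{align}
\df(\lambda_F)\le\df(\ba)=n\log Q-H(\ba),\label{forest}
\end{align}
where $\lambda_F$ is regarded as an element of $\{0,1\}^F$.
When $\ba$ is uniform on $\Sigma^n$, we obtain
\begin{align}
H(\lambda_T|T)=(nd\epsilon-\Gamma_\epsilon(f))\log2.\label{rank}
\end{align}

For arbitrary $\ba$, choose $F$ randomly as follows.
From each cycle, remove a uniformly chosen node outside $T$, or a uniformly chosen node if the cycle lies in $T$.
Then $\EE|T\cap F|=nd\epsilon-\Gamma_\epsilon(f)$.
Given $F$, a node on no cycle is in $T$ with probability $\epsilon$.
On a cycle $\gamma$ of length $m$, the removed node is independent of $|T\cap\gamma|$, and the other $m-1$ nodes are exchangeable.
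So each of them is in $T$ with conditional probability at most $m\epsilon/(m-1)\le2\epsilon$.
Applying \eqref{Sh2} given $F$, and then \eqref{forest}, we obtain
\begin{align}
H(\lambda_T|T)\ge H(\lambda_{T\cap F}|T,F)\ge n\Theta-2\epsilon\df(\ba).\label{leak}
\end{align}

\noindent{\bf Step (2):}\quad
We prove the direct part.
Fix an assignment $f$ on $[n_0]$ and a small $\zeta>0$, and put $\Theta_f:=(d\epsilon-\Gamma_\epsilon(f)/n_0)\log2$.
Let $n$ be a large multiple of $n_0$, and repeat $f$ on each block of $n_0$ times.
Player $i$ sets $\ba_i'(j,s)=\ba_i(f_s(j))$.
Where $f_s(j)$ is undefined, Player 1 sends $\bot$ and the others send $0$.
Then Receiver computes $\bv'$ from $\bv$, and obtains $\bu$ from $\bY_2$.

Assume for the moment that $\ba$ is uniform on $\Sigma^n$.
The disturbance in $\bY_3$ is then i.i.d.\ over the blocks, and its entropy given $T$ is $n\Theta_f$ by \eqref{rank}.
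Linear source coding with side information \cite{Csiszar} gives a subspace ${\cal C}\subset\FF_p^{nd}$ of rate at least $d\log p-\Theta_f-\zeta$ such that, with vanishing error, the disturbance is recovered from $T$ and its coset.
Every player sends one part of its message as $(\bu_i,\bu_i')\in\FF_p^{nL|{\cal S}|}\times{\cal C}$.
Receiver decodes the sum of these parts, which has rate at least $R_0-\Theta_f-\zeta$.

For the secure code, put $\bz=0$.
Universal hashing \cite{Hayashi2011} gives a linear map $g:\FF_p^n\to\FF_p^m$ with $m\log p\ge n(\log Q-\Theta_f-\zeta)$ such that $g(\ba)$ is uniform and independent of $(\lambda_T,T)$, up to an exponentially small variational distance.
In particular, $g$ is surjective.
To send a further message $M_i'\in\FF_p^m$, Player $i$ chooses $\ba_i$ uniformly among its allowed sequences with $g(\ba_i)=M_i'$.
If there is none, Player 1 chooses arbitrarily.
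Up to an exponentially small error, $\ba$ is uniform and $M_1'=g(\ba)$.
So the preceding analysis applies, and Receiver also obtains $g(\bv)=\sum_iM_i'$.

Given all messages and $\ba$, the sequence $\bv$ is uniform on $g^{-1}(\sum_iM_i')$.
The output is generated from $(\bv,\bu,\bu',\lambda_T,T)$ and independent noise.
Hence the joint distribution of the messages and $\bY$ is exponentially close to one in which $\bY$ depends on the messages only through $S$.
The sum $S$ is independent of every proper subset of the messages, so the continuity of entropy yields \eqref{sec}.
The total rate is at least $R_0+\log Q-2\Theta_f-2\zeta$.

Without secrecy, we only need $g(\ba)$ to be almost uniform, so $g$ can have rate $\log Q-\zeta$.
Choose a linear map $g'$ of rate $\log(p/Q)-\zeta$ such that $(g,g')$ is surjective.
For messages $(M_i',M_i'')$, Player $i\ge2$ chooses $\ba_i$ with $(g,g')(\ba_i)=(M_i',M_i'')$.
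Player 1 chooses $\ba$ as before and sends $M_1''-g'(\ba)$ over the link $Y_0$, whose capacity is $\log(p/Q)$.
Receiver obtains both sums, and the total rate is at least $R_0+\log p-\Theta_f-3\zeta-o(1)$.
Optimizing $f$ and letting $\zeta\to0$ proves both lower bounds.

\noindent{\bf Step (3):}\quad
We turn to the converse, for any $q$.
We merge Players $2,\ldots,c$ into one player, whose input is the sum of their inputs and whose message $M_2$ is the sum of their messages.
Put $A:=(\ba,\ba')$, let $B=(\bb,\bb')$ be the corresponding input of the merged player, and put
$V:=A+B=(\bv,\bv')$, $U:=(\bu,\bu')$, and $\bY_{23}:=(\bY_2,\bY_3)$.

The symbols $H_0$ and $I_0$ include conditioning on $\bY_0$ and on the states $\xi,T$ at all times.
Under this conditioning, $A$ and $B$ are independent, and $S$ is uniform and independent of $A$.
Define
\begin{align}
\delta_1&:=n\log Q-H_0(\ba),&\delta_2&:=H_0(\bv'|\bv)-H_0(\ba'|\ba),&\delta_3&:=I_0(A;V,S),\nonumber\\
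\delta_4&:=H_0(U|V,S),&\rho&:=H(\bv'|\bY,S),&\Lambda&:=H_0(\lambda_T|U,V,S),\nonumber
\end{align}
and $\eta:=\delta_1+\delta_2+\delta_3+\delta_4$.
All are nonnegative; for $\delta_2$, use $H_0(\bv'|\bv)\ge H_0(\bv'|\bv,B)$.
We will use the identity
\begin{align}
H_0(A)-H_0(\bv'|\bv)=n\log Q-\delta_1-\delta_2.\label{id}
\end{align}

Put $G:=H_0(\bY_{23}|V,S)$.
The chain rule gives $H_0(\bY_{23}|\bv,S)=H_0(\bv'|\bv,S)+G-\rho$.
Therefore
\begin{align}
I(S;\bY)&=I_0(S;\bv)+H_0(\bY_{23}|\bv)-H_0(\bY_{23}|\bv,S)\nonumber\\
&\le nR_0+I_0(S;V)-H_0(\bv'|\bv)+\rho-G.\label{base}
\end{align}
Given $V$, the output $\bY_{23}$ reveals $\bu$ and the entries of $\bu'$ outside $T$.
Given $U$ as well, it reveals $\lambda_T$.
So \eqref{Sh1} implies
\begin{align}
G\ge(1-\epsilon)\delta_4+\Lambda.\label{G}
\end{align}
Since $S$ is independent of $M_2$, we also have
\begin{align}
I_0(S;V)=I(S;V,\bY_0)\le I(M_1;V,\bY_0|M_2)\le I(M_1;A,\bY_0).\label{cut}
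\end{align}

For a secure code,
\begin{align}
I(M_1;A,\bY_0)&\stackrel{(a)}{\le}H(A|\bY,S)+o(n)\le\rho+H_0(A|V,S,\bY_{23})+o(n)\nonumber\\
&\stackrel{(b)}{\le}\rho+H_0(A)-\delta_3-G+\delta_4+o(n).\nonumber
\end{align}
Here, $(a)$ follows from $I(M_1;\bY,S)\le I(M_1;\bY)+H(S|\bY)$, \eqref{sec}, and Fano's inequality.
Step $(b)$ holds because $\bY_{23}$ is a function of $(A,V,U)$ and the states, so that $H_0(\bY_{23}|A,V,S)\le\delta_4$.
Together with \eqref{id}--\eqref{cut}, this gives
\begin{align}
I(S;\bY)\le n(R_0+\log Q)-(1-2\epsilon)\eta+2\rho-2\Lambda+o(n).\label{con1}
\end{align}

For a code without secrecy, we use the two bounds
\begin{align}
I_0(S;V)&\stackrel{(c)}{\le}n\log(p/Q)+H_0(A),\nonumber\\
I_0(S;V)&\stackrel{(d)}{\le}H_0(V|A)-I_0(S;A|V)=H_0(V)-\delta_3\le n\log p+H_0(\bv'|\bv)-\delta_3.\nonumber
\end{align}
Here, $(c)$ follows from \eqref{cut} and the capacity of the link $Y_0$, and $(d)$ follows from $I_0(S;A)=0$.
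Substituting their average into \eqref{base}, and using \eqref{id} and \eqref{G} with $\epsilon\le\frac12$, we obtain
\begin{align}
I(S;\bY)\le n(R_0+\log p)-\tfrac12\eta+\rho-\Lambda.\label{con2}
\end{align}

\noindent{\bf Step (4):}\quad
It remains to bound $\rho$ and $\Lambda$.
We use the following lemma, which is proved in the appendices.

\begin{lemma}\label{L1}
There is a constant $K_1$, depending only on $p$ and $\Sigma$, with the following property.
Let $A=(\ba,\ba')$ be a random sequence of $n$ pairs allowed to Player 1.
Let $B$ be an independent variable in the ambient vector space, and put $V=(\bv,\bv'):=A+B$ and
\begin{align}
\eta_0:=\big(n\log Q-H(\ba)\big)+\big(H(\bv'|\bv)-H(\ba'|\ba)\big)+I(A;V).
\end{align}
Then there is a function $\omega$ of $A$ with $H(\omega)\le K_1\eta_0$ such that, given any value of $\omega$, each entry of $\ba'$ is either constant or identically equal to one entry of $\ba$.
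\end{lemma}

We apply the lemma for each value of $\bY_0$ and average, which gives $H_0(\omega)\le K_1\eta$.
Put $K:=2(K_1+1)$.
A copy of an entry of $\ba$ is never $\bot$.
Hence, given $(\bY_0,\omega)$, the restriction on Player 1 ensures that $\ba'$ follows an assignment.
Applying \eqref{leak} given $(\bY_0,\omega,U,V,S)$, which is independent of $T$, we obtain
\begin{align}
\Lambda\ge n\Theta-2\epsilon\big(\delta_1+H_0(\omega)+\delta_3+\delta_4\big)\ge n\Theta-\epsilon K\eta\ge n\Theta-\eta/8.\label{Lam}
\end{align}

Next, consider the $l$-th component $\bY_{2,l}$ of $\bY_2$.
Its values under a sequence of bits $\xi_l$ and under the complementary sequence together determine $\bv'$.
The two sequences are equally likely, so
\begin{align}
H_0(\bY_{2,l}|\bY_{2,<l},\bv,S)\ge\tfrac12H_0(\bv'|\bY_{2,<l},\bv,S)\ge\rho/2.\nonumber
\end{align}
Summing over $l$ gives
\begin{align}
\frac{L\rho}{2}\le H_0(\bY_2|\bv,S)\le H_0(\bv'|\bv)+\delta_4\le H_0(\omega)+\delta_2+\delta_4\le K\eta,
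\end{align}
where we used $H_0(\ba'|\ba)\le H_0(\omega)$.
Thus $\rho\le\eta/8$.
With this bound and \eqref{Lam}, the total coefficient of $\eta$ is negative in both \eqref{con1} and \eqref{con2}.
Fano's inequality completes the proof of Theorem \ref{T2}.
\hfill$\Box$

\begin{remark}
The converse uses secrecy only through $I(M_1;\bY)=o(n)$.
Hence Theorems \ref{T1} and \ref{T2} also hold under weak secrecy.
\end{remark}

\section{Proof of Theorem \ref{T3}}
We first work with a more convenient kind of rules.
A \emph{local system} has a finite set ${\cal G}$ of generators and a countable set of colors.
A \emph{configuration} is a finite set of colored points, with a partial injection of this set for each $s\in{\cal G}$.
We write $s^{-1}$ for the inverse partial injection, and ${\cal G}^\pm$ for the generators and their inverses.
Words act from right to left.
According to the color of a point $z$, the system prescribes
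\begin{description}
\item[(L1)] for each $s\in{\cal G}^\pm$, which colors $sz$ may have, and whether $sz$ may be undefined;
\item[(L2)] a set of words $w$ of length at most five for which $wz$ must be defined and equal to $z$.
\end{description}
An equation $w_1z=w_2z$ stands for the word $w_2^{-1}w_1$.
A point that violates a rule is a \emph{defect}, and $\delta$ denotes the number of defects.
Distances are measured along ${\cal G}^\pm$, so a ball of radius $R$ has at most $(2|{\cal G}|+1)^R$ points.

\noindent{\bf Step (1):}\quad
We bring all tests to a common form.
From a Turing machine ${\sf M}$, we compute a rational $\nu_{\sf M}>0$ and a local system ${\cal Z}_{\sf M}$ with finitely many colors and the four generators $\sx,\sy,\sg,\sh$.
If ${\sf M}$ halts, ${\cal Z}_{\sf M}$ will have a nonempty configuration without defects.
Otherwise, at least a fraction $\nu_{\sf M}$ of the points of every configuration will be defects.

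Take $m,{\cal K},{\cal F},\nu$ from Proposition \ref{AL}; we may assume that ${\cal K}$ is nonempty.
For $w\in{\cal K}$, obtain $\hat w$ by substituting $\sx^{-i}\sg\sx^i$ for $\sigma_i$, and let $\hat w_t$ consist of the $t$ letters of $\hat w$ that act first.
Number the pairs $(w,t)$, $0\le t\le|\hat w|$, by $\tau=0,\ldots,N-1$, so that $(w,t+1)$ comes directly after $(w,t)$.
A color consists of a position $(i,\tau)$ with $0\le i\le m$, a label $\chi\in\{0,\ldots,2|{\cal K}|\}$, and a set $F\in{\cal F}$.
The rules are as follows.
\begin{itemize}
\item The maps $\sx^{\pm1}$ and $\sy^{\pm1}$ change $i$ and $\tau$, respectively, by $\pm1$ and preserve the rest of the color.
They are defined exactly when the new position exists.
The maps $\sg^{\pm1}$ are defined everywhere and preserve the position.
\item We have $\sy\sx z=\sx\sy z$ and $\sy\sg z=\sg\sy z$ whenever the positions involved exist.
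\item Let $z$ have position $(0,\tau)$, where $\tau$ is the number of $(w,t)$.
If $t=0$, then $\sh z=z$.
If $t<|\hat w|$ and $\hat w_{t+1}=s\hat w_t$, then $\sh\sy z=\sy s\sh z$.
If $t=|\hat w|$, then $\sh z=z$ when $w\in F$, and otherwise $\sh z$ is defined and has a different label from $z$.
\end{itemize}

Suppose that all points of an action on $X$ pass.
Greedy coloring gives labels with $\chi(wx)\ne\chi(x)$ whenever $w\in{\cal K}$ and $wx\ne x$.
Take the points $(x,i,\tau)$, with the label $\chi(x)$ and the set $F=\{w\in{\cal K}:wx=x\}$.
Let $\sx,\sy$ shift the position, let $\sg(x,i,\tau):=(\sigma_ix,i,\tau)$ with $\sigma_0:=1$, and let $\sh$ act on $(x,0,\tau)$ as $\hat w_t$.
This configuration has no defects.

Conversely, given a configuration, let $X$ be the set of points at position $(0,0)$.
The word $\sx^{-i}\sg\sx^i$ restricts to a partial injection of $X$, which we extend to a permutation $\sigma_i$.
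Put $R:=m+2N$, and suppose that no defect is within distance $R$ of $z\in X$.
The first rule gives $\hat wz=wz$.
The other rules give $\sh\sy^\tau z=\sy^\tau\hat w_tz$ by induction on $t$.
At $t=|\hat w|$, they show that $wz=z$ exactly when $w\in F$.
So $z$ passes.
If ${\sf M}$ does not halt, it follows that $\nu|X|\le9^R\delta$.
Every point is either within distance $R$ of a defect or of the form $\sy^\tau\sx^iz$ with $z\in X$.
Hence we can take $1/\nu_{\sf M}:=9^R(1+(m+1)N/\nu)$.

\noindent{\bf Step (2):}\quad
We combine all machines into one system ${\cal Z}_\infty$ with infinitely many colors.
For $k\ge1$, let ${\sf M}_k$ be the machine whose index is the exponent of $2$ in $k$.
We call $k$ \emph{ready} if the algorithm of Step (1) writes down ${\cal Z}_{{\sf M}_k}$ and $\nu_{{\sf M}_k}$ within $k$ steps, and $\nu_{{\sf M}_k}\ge1/k$.
Let ${\cal H}$ be the set of ready $k$ for which ${\sf M}_k$ halts.
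This set is recursively enumerable.
For every machine we can find a ready $k$ that represents it, so the halting problem reduces to ${\cal H}$.

The system ${\cal Z}_\infty$ has a fifth generator $\se$ and three kinds of colors, each with a level $k$.
Pointers that are not mentioned are unrestricted.
\begin{itemize}
\item A \emph{token} has a level $k\ge0$ and a type $0$ or $1$.
For $k\ge1$, its images under $\sx$ and $\sy$ must be tokens of level $k-1$ and of types $0$ and $1$, respectively.
A token of a ready level may be \emph{marked}.
Its image under $\sg$ must then have the hook color $(k,1)$.
\item A \emph{hook} has a color $(k,j)$ with $k$ ready and $j\in[k]$.
If $j<k$, its image under $\sg$ must have the hook color $(k,j+1)$.
Its image under $\se$ must be a test point of level $k$.
\item The \emph{test points} of a ready level $k$ use a separate copy of the colors and rules of ${\cal Z}_{{\sf M}_k}$.
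In particular, their neighbors under $\sx,\sy,\sg,\sh$ and the inverses must belong to this copy, when they exist.
\end{itemize}
Let $n_k$ be the number of tokens of level $k$.
We claim that every configuration satisfies
\begin{align}
\#\{\text{marked points}\}\le\alpha n_0+O(\delta).\label{lev}
\end{align}

Let $\delta^{(k)}$ be the number of defects of level $k$.
The other tokens of level $k\ge1$ inject into each of the two types at level $k-1$.
So $n_k\le n_{k-1}/2+\delta^{(k)}$, and $\sum_{k\in{\cal H}}n_k\le\alpha n_0+2\delta$.

Now let $k\notin{\cal H}$ be ready, with $m_k$ marked tokens.
From each of them, follow $\sg$ until a defect or the $k$-th hook is reached.
These chains are disjoint, so at least $m_k-\delta^{(k)}$ of them have no defects.
Since $\se$ is injective, there are at least $k(m_k-\delta^{(k)})$ test points of level $k$.
The restriction to all test points of level $k$ is a configuration of ${\cal Z}_{{\sf M}_k}$.
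Each of its defects is within distance five of an original defect of level $k$.
By Step (1), it has at most $9^5k\delta^{(k)}$ points.
Thus $m_k\le(9^5+1)\delta^{(k)}$, which proves \eqref{lev}.

In the other direction, fix $k_0$ and take $n_0$ with enough divisors.
For $k\le k_0$, use $2^{-k}n_0$ tokens, half of each type, and mark all of them when $k\in{\cal H}$.
Give each marked token $k$ hooks and $k$ test points, where the test points form disjoint copies of a configuration without defects.
The result has no defects.
It has $n_0\sum_{k\in{\cal H},k\le k_0}2^{-k}$ marked points, and at most $(2k+1)2^{-k}n_0$ points of level $k$.

\noindent{\bf Step (3):}\quad
We simulate ${\cal Z}_\infty$ with finitely many colors.
Encode a color of level $k$ by a string of length $O(k+1)$ that includes $k$ in unary.
The \emph{record} of a point $z$ is a string with eleven tracks.
One track holds the color of $z$.
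There is also a track for each of the five generators and their inverses.
Track $s$ is blank if $sz$ is undefined.
Otherwise, it holds the colors at the two ends of the pointer, followed by an end mark.
The ends are ordered in the direction of the generator, so that track $s$ of $z$ equals track $s^{-1}$ of $sz$.
The first symbol of the record also states whether $z$ is marked, whether it is a token of level zero, and which words (L2) requires.
A deterministic one-tape machine decides in polynomial time whether a string is the record of a point that satisfies (L1).

A \emph{tableau} is a rectangular array whose bottom row is an input followed by blanks, and whose higher rows form an accepting run of this machine inside the rectangle.
As in the standard simulation of machines by tiles \cite{Robinson}, this property can be expressed with finitely many cell colors, by conditions on adjacent cells and on boundary cells.
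We let a cell color also state on which sides of the rectangle the cell lies.
A \emph{corner} is a point colored as the first cell of a bottom row.
In the configurations built at the end of Step (2), a point of level $k$ has a tableau with at most $t(k)$ cells, where $t$ is a polynomial.
Fix an integer $D\ge\sum_{k\ge0}(2k+1)2^{-k}t(k)$.

The system ${\cal Z}$ has the five previous generators and three new ones, $\sr$ (right), $\su$ (up), and $\so$.
A color consists of a phase in $\mathbb{Z}/D\mathbb{Z}$ and either a cell color or the symbol ``idle''.
Its marked points are the corners whose symbol says so.
The rules are as follows.
\begin{itemize}
\item The maps $\sr^{\pm1},\su^{\pm1}$ are defined exactly at the cells that are not on the corresponding side.
Horizontal neighbors agree about the top and bottom sides, and vertical neighbors agree about the left and right sides.
The tableau conditions hold, and $\su\sr z=\sr\su z$ when $\sr z$ and $\su z$ are defined.
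\item For a previous generator or inverse $s$, the point $sz$ is defined exactly when $z$ is a bottom cell that is not blank on track $s$.
Then $sz$ is a bottom cell with the same symbol on track $s^{-1}$, and it is a corner exactly when $z$ is.
Unless that symbol is the end mark, $s\sr z=\sr sz$.
\item A corner is fixed by the words listed in its symbol.
\item The map $\so$ is defined everywhere and increases the phase by one.
A corner that represents a token of level zero has phase zero.
\end{itemize}
We claim that every configuration of ${\cal Z}$ on $n$ points satisfies
\begin{align}
\#\{\text{marked points}\}\le\frac{\alpha}{D}n+O(\delta).\label{fin}
\end{align}

Call a corner $z$ \emph{intact} if none of the points $\sr^j\su^iz$, $i,j\ge0$, is a defect.
By the first rule, these points then form a tableau, so they carry a valid record.
At most $3\delta$ corners are not intact.
Indeed, at most $\delta$ corners are themselves defects.
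The others have no lower neighbor, so their columns $\{\su^iz\}$ are disjoint, and at most $\delta$ of these columns contain a defect.
The points of the remaining columns have no left neighbor.
So the rows that start from them are disjoint, and at most $\delta$ of these rows contain a defect.

The intact corners, with their recorded colors and the pointers among them, form a configuration of ${\cal Z}_\infty$.
By the second rule, adjacent intact corners have the same string on the track of their common pointer.
Hence a defect of this configuration is within distance five of a corner that is not intact, and there are $O(\delta)$ such defects.
Finally, follow $\so$ from each point of phase zero until a defect or phase $D-1$ is reached.
These chains are disjoint, so at most $n/D+\delta$ points have phase zero.
Now \eqref{fin} follows from \eqref{lev}.

Conversely, take a configuration from the end of Step (2).
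Replace each point by its tableau, join equal tracks cell by cell, and add idle points until there are $Dn_0$ points.
Split them into $n_0$ cycles of $\so$, each of length $D$ and with exactly one corner of level zero, placed at phase zero.
This gives configurations of ${\cal Z}$ without defects in which the fraction of marked points tends to $\alpha/D$.

\noindent{\bf Step (4):}\quad
We translate ${\cal Z}$ into a pointer system.
Each color $\kappa$ of ${\cal Z}$ prescribes the set ${\cal D}_\kappa\subset{\cal G}^\pm$ of the maps that must be defined, and all other maps must be undefined.
The class of $\kappa$ consists of the names $(\kappa,s)$ with $s\in{\cal D}_\kappa\cup\{1\}$.

We introduce one \emph{check} for each word $s^{-1}s$, $s\in{\cal G}^\pm$, which applies to the colors with $s\in{\cal D}_\kappa$.
We introduce another for each word in (L2), which applies to the colors that require it.
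Let $r$ be the number of checks.
For a check $s_m\cdots s_1$ and a color $\kappa$ to which it applies, we list all sequences of names
\begin{align}
\big((\kappa_1,s_1),\ldots,(\kappa_m,s_m)\big)\quad\text{with }\kappa_1=\kappa.\nonumber
\end{align}
For the check $s^{-1}s$, we admit only the colors $\kappa_2$ allowed by (L1).
If the check does not apply to $\kappa$, we list the one-term sequence $((\kappa,1))$ instead.
We pad all these sequences with zeros to length five.
Finally, for each marked color $\kappa$, we add the pattern $((\kappa,1),0,0,0,0,0)$ of length six.
This defines $\Pi$.

A configuration without defects gives an assignment, with $f_{(\kappa,1)}$ the identity on the points of color $\kappa$.
Each point then yields a cycle of length five for each check, and each marked point yields a cycle of length six.
Therefore $\Gamma_\epsilon(\Pi)\ge r\epsilon^5+\alpha\epsilon^6/D$.

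For the reverse inequality, take any assignment $f$ on $[n]$.
Color each point by the class of the maps defined there, or arbitrarily if there are none.
For a given point and check, at most one pattern of the check can be followed to its end, because the colors along the walk are determined.
We say that the point \emph{fails} the check unless this walk exists and returns to it.
Let $b$ be the number of points that fail some check.

The cycles of $G_f$ in the slots of a pattern $(s_1,\ldots,s_\ell)$ correspond to the periodic orbits of $f_{s_\ell}\circ\cdots\circ f_{s_1}$.
Share the weight of each cycle equally among the points of its orbit.
A fixed point receives $\epsilon^\ell$, and any other point receives at most $\epsilon^\ell/2$.
Thus
\begin{align}
\Gamma_\epsilon(f)\le\big(rn-\tfrac12b\big)\epsilon^5+\epsilon^6\,\#\{\text{marked points}\}.\label{last}
\end{align}

Now keep an $s$-pointer from $j$ to $j'$ only if the $s^{-1}$-pointer of $j'$ leads back to $j$.
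The kept pointers are partial injections, so they form a configuration of ${\cal Z}$.
A point that fails no check keeps all its prescribed pointers and satisfies (L1).
It also satisfies (L2), unless one of its walks reaches a failing point along kept pointers.
Hence every defect is within distance five of a failing point.
By \eqref{fin}, there are at most $\alpha n/D+K_0b$ marked points, where $K_0$ depends only on ${\cal Z}$.
For $\epsilon\le1/(2K_0)$, \eqref{last} gives $\Gamma_\epsilon(f)\le n(r\epsilon^5+\alpha\epsilon^6/D)$.
This proves Theorem \ref{T3}.
\hfill$\Box$

\begin{remark}
The gap $\nu$ in Proposition \ref{AL} depends on the machine, whereas the penalty for a defect is fixed by the channel.
The hooks compensate for this.
They attach so many test points to each marked token that a nonhalting machine causes a constant number of defects per marked token.
\end{remark}

\section{Conclusion}
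We have determined the modulo sum capacities of a family of finite MACs, with and without secrecy, and have found a member of the family for which both are noncomputable numbers.
Thus the single-letter result for symmetric channels in \cite{Hayashi} has no finite-letter extension to all finite MACs, even for two players.
Our alphabets are very large.
We do not know whether a noncomputable capacity can occur with binary inputs, or for a Gaussian MAC with a fixed finite constellation.

\appendices
\section{An approximate linear relation}
In both appendices, we use the assumptions of Lemma \ref{L1}, and the constants in $O(\cdot)$ depend only on $p$ and $\Sigma$.
The three terms of $\eta_0$ are nonnegative.

\begin{lemma}\label{L2}
There is an $\FF_p$-linear map $\Phi$ such that $H(\ba'-\Phi\ba)=O(\eta_0)$.
\end{lemma}
\begin{IEEEproof}
For $X$ independent of $B$, put $\Delta(X):=H(X+B)-H(B)=I(X;X+B)$.
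This quantity is concave in the distribution of $X$.
By data processing, it is subadditive over independent summands, which is the inequality of Kaimanovich and Vershik \cite{KV}.
We have $\Delta(A)\le\eta_0$.
We will also use the following consequence of conditioning on a summand:
\begin{align}
H(\bx'+\tilde\bx'\,|\,\bx+\tilde\bx)\ge H(\bx'|\bx)\quad\text{for independent }(\bx,\bx'),(\tilde\bx,\tilde\bx').\label{mono}
\end{align}

We first build from $A$ a variable whose first component is nearly uniform on $\FF_p^n$.
Choose $k$ such that the distribution $\mu$ of a sum of $k$ independent uniform elements of $\Sigma$ satisfies $\mu\ge3/(4p)$ everywhere.
This is possible because $p$ is prime and $|\Sigma|\ge2$.
Let $X=(\bx,\bx')$ be the sum of $k$ independent copies of $A$.
Then $\Delta(X)\le k\eta_0$ and $D(P_{\bx}\|\mu^n)\le k\eta_0$.

Given $X$, form a set $J\subset[n]$ by leaving out each $j$ independently with probability $3/(4p\mu(\bx(j)))$.
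If $\bx$ had the distribution $\mu^n$, each $j$ would be in $J$ independently with probability $1/4$; call this distribution $P_{1/4}$.
Moreover, $\bx_{J^c}$ would be uniform given $(J,\bx_J)$.
The chain rule for the divergence therefore gives
\begin{align}
D(P_J\|P_{1/4})+\df(\bx_{J^c}|J,\bx_J)\le k\eta_0.\label{chain}
\end{align}

We couple two copies $J,\tilde J$ one coordinate at a time, in the manner of Marton \cite{Marton}.
Let $\theta_j$ be the probability of $j\in J$ given $J\cap[j-1]$, and define $\tilde\theta_j$ likewise.
At time $j$, we make the two events as disjoint as possible.
Their joint probability is then
\begin{align}
(\theta_j+\tilde\theta_j-1)^+\le(\theta_j-\tfrac14)^2+(\tilde\theta_j-\tfrac14)^2,\nonumber
\end{align}
because $(\theta-\frac14)^2-(\theta-\frac12)=(\theta-\frac34)^2\ge0$.
Pinsker's inequality and \eqref{chain} yield $\EE|J\cap\tilde J|\le k\eta_0$.

Given $(J,\tilde J)$, draw $X$ and $\tilde X$ independently from their conditional distributions given $J$ and $\tilde J$, respectively.
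Put $Z=(\bz,\bz'):=X+\tilde X$.
In the next display, each quantity is evaluated given $(J,\tilde J)$ and then averaged:
\begin{align}
\Delta(Z)&\stackrel{(a)}{\le}2k\eta_0,\qquad H(\bz'|\bz)\stackrel{(b)}{\ge}H(\ba'|\ba),\nonumber\\
H(\bz)&\stackrel{(c)}{\ge}H(\tilde\bx_{J\setminus\tilde J})+H(\bx_{J^c}|\bx_J)\stackrel{(d)}{\ge}(n-k\eta_0)\log p-2k\eta_0.\nonumber
\end{align}
Here, $(a)$ follows from subadditivity and concavity.
Step $(b)$ follows from \eqref{mono} and the independence of $J$ and $\bx'$ given $\bx$.
For $(c)$, we expand the entropy first on $J\setminus\tilde J$ and then on $J^c$, conditioning the first term on $\bx$ and the second on $(\tilde\bx,\bx_J)$.
Step $(d)$ follows from \eqref{chain} and the bound on $\EE|J\cap\tilde J|$.

On the other hand, $H(B)\le H(V)\le n\log p+H(\ba'|\ba)+\eta_0$.
Hence the average of
$d[B;-Z]=\Delta(Z)+\frac12(H(B)-H(Z))$ is $O(\eta_0)$.
We fix $(J,\tilde J)$ with at most the average value.
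Proposition \ref{PFR} gives a subspace ${\cal U}$ with $d_0:=d[B;U_{\cal U}]=O(\eta_0)$.

Let $\psi$ be the quotient map modulo ${\cal U}$.
Since $H(B+U_{\cal U})=H(\psi B)+\log|{\cal U}|\ge H(B)$, the definition of $d_0$ gives
\begin{align}
H(\psi B)\le2d_0,\qquad\log|{\cal U}|\le H(B)+2d_0.\label{sub}
\end{align}
Also, $H(V)=H(\psi V)+H(V|\psi V)\ge H(\psi A)+H(B|\psi B)$.
So $H(\psi A)\le\Delta(A)+H(\psi B)=O(\eta_0)$.

Let ${\cal U}_0$ consist of the vectors of ${\cal U}$ whose first component is zero, and write $B=(\bb,\bb')$.
We have $H(\bb)\le H(\psi B)+\log|{\cal U}/{\cal U}_0|$.
With \eqref{sub} and \eqref{mono}, this implies
\begin{align}
\log|{\cal U}_0|\le H(\bb'|\bb)+4d_0\le H(\bv'|\bv)+4d_0\le H(\ba'|\ba)+O(\eta_0).\nonumber
\end{align}
Given $(\ba,\psi A)$, the variable $A$ lies in one coset of ${\cal U}_0$.
It is thus determined by $\dim{\cal U}_0$ entries of $\ba'$, each of which has at most $Q+1\le\sqrt p$ values.
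So $H(\ba'|\ba)\le H(\psi A)+\frac12\log|{\cal U}_0|$.
The last two inequalities give $\log|{\cal U}_0|=O(\eta_0)$.

Finally, choose a linear $\Phi$ such that $(0,\bx'-\Phi\bx)\in{\cal U}_0$ for all $(\bx,\bx')\in{\cal U}$.
Then $H(\ba'-\Phi\ba)\le H(\psi A)+\log|{\cal U}_0|=O(\eta_0)$.
\end{IEEEproof}

\section{Proof of Lemma \ref{L1}}
Take $\Phi$ from Lemma \ref{L2} and put $\bw:=\ba'-\Phi\ba$.
Since $H(\ba|\bw)\ge n\log Q-O(\eta_0)$, there is a value $\bw_0$ for which the set
\begin{align}
{\cal A}:=\{\bx\in\Sigma^n:\text{all entries of }\Phi\bx+\bw_0\text{ lie in }\Sigma^+\}\nonumber
\end{align}
has density $\theta\ge e^{-O(\eta_0)}$ in $\Sigma^n$.

Choose rows $\phi_1,\ldots,\phi_m$ of $\Phi$ and disjoint sets $I,I'\subset[n]$ of size $m$, such that the restrictions of these rows to $I$ and to $I'$ are both nonsingular matrices.
We take $m\ge0$ as large as possible.
Let ${\cal L}$ be the span of $\phi_1,\ldots,\phi_m$ and the coordinate forms on $I\cup I'$.

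Every row $\phi$ of $\Phi$ is an element of ${\cal L}$ plus a multiple of one coordinate form.
To see this, subtract a combination of $\phi_1,\ldots,\phi_m$ from $\phi$ so that the result vanishes on $I$.
Do the same for $I'$.
If the claim were false, each of the two results would have at least two nonzero entries outside $I\cup I'$.
We could then pick such an index $i$ for the first and such an index $i'\ne i$ for the second.
Adding $\phi$, $i$, and $i'$ would increase $m$.

Next, we bound $m$.
Fix the coordinates outside $I\cup I'$ so that ${\cal A}$ has density at least $\theta$ in $\Sigma^I\times\Sigma^{I'}$.
Draw $y,\tilde y\in\Sigma^I$ and $y',\tilde y'\in\Sigma^{I'}$ independently and uniformly.
By two applications of the Cauchy--Schwarz inequality, all four combinations lie in ${\cal A}$ with probability at least $\theta^4$.
In that event, (S1) shows that, for each $t\in[m]$,
\begin{align}
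\phi_t|_I(y-\tilde y)=0\quad\text{or}\quad\phi_t|_{I'}(y'-\tilde y')=0.\nonumber
\end{align}
Each of the $2^m$ ways to choose among these alternatives gives $m$ independent linear equations.
They determine $m$ of the drawn symbols from the others, so they hold with probability at most $Q^{-m}$.
Hence $\theta^4\le(2/Q)^m\le2^{-m}$, and $m=O(\eta_0)$.

Let $\omega_1$ consist of $\bw$ and the values at $\ba$ of the forms in ${\cal L}$.
Then $H(\omega_1)\le H(\bw)+3m\log p=O(\eta_0)$.
Given $\omega_1$, each entry of $\ba'$ is a fixed affine function of one entry of $\ba$.
Call an entry of $\ba$ \emph{exceptional} if it is the argument of one of these functions that is neither constant nor the identity.
By (S2), an exceptional entry takes at most two values given $\omega_1$.
Therefore
\begin{align}
\EE\,\#\{\text{exceptional entries}\}\cdot\log(Q/2)\le\df(\ba|\omega_1)=O(\eta_0).\nonumber
\end{align}
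Let $\omega$ consist of $\omega_1$ and the values of the exceptional entries.
Then $H(\omega)=O(\eta_0)$.
Given $\omega$, each entry of $\ba'$ is a constant or a copy of an entry of $\ba$.
\hfill$\Box$

\end{document}
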